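\documentclass[11pt,oneside]{article}
\usepackage[sort,numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\Dist}{Dist}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact Convergence Bounds for Convex Bilevel Problems\\
Built from Univariate Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
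\maketitle

\begin{abstract}
Algorithms for convex bilevel optimization usually guarantee that the outer and inner objectives exceed their optimal values by at most $\delta_f$ and $\delta_g$. We determine what this guarantee implies for every finite-dimensional problem that is built from linear constraints and univariate closed convex functions and has a non-empty closed solution set. The class includes convex quadratically constrained, geometric, logistic and entropy models. For small $\delta_f$ and $\delta_g$, a finite formula gives the largest possible distance to the solution set and the largest possible super-optimality, up to problem-dependent constant factors. The formula is tight for each individual problem, and it needs no compactness, smoothness, constraint qualification or error bound. It yields a polyhedral criterion for dual solvability and, for data of power type, the exact convergence rate of the dual function. With bivariate functions, even convergence can fail. For building blocks of any dimension, we give a necessary and sufficient condition under which the guarantee forces convergence to the solution set in all problems built from them.
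\end{abstract}

\section{Introduction}\label{sec:intro}

Let $X\subset\R^n$ be closed and convex, and let $f,g:X\to\R$ be convex. The \emph{convex bilevel problem} uses $f$ to choose among the minimizers of $g$:
\begin{equation}\label{eq:bilevel}
f^*:=\min_{x\in X_g}f(x),\qquad X_g:=\argmin_{x\in X}g(x),\qquad g^*:=\min_{x\in X}g(x).
\end{equation}
We write $X^*$ for its solution set. Most algorithms for \eqref{eq:bilevel} produce points $x_t\in X$ with
\begin{equation}\label{eq:guarantee}
f(x_t)\le f^*+r_{f,t},\qquad g(x_t)\le g^*+r_{g,t},
\end{equation}
where $r_{f,t},r_{g,t}\ge0$ tend to zero. Since $x_t$ need not lie in $X_g$, it can be \emph{super-optimal}, that is, $f(x_t)<f^*$. It can also remain far from $X^*$. For $\delta=(\delta_f,\delta_g)\ge0$, these two effects are measured by
\begin{align*}
\omega(\delta)&:=\sup\{\Dist(x,X^*):x\in X,\ f(x)\le f^*+\delta_f,\ g(x)\le g^*+\delta_g\},\\
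\Delta(\delta_g)&:=\sup\{f^*-f(x):x\in X,\ g(x)\le g^*+\delta_g\}.
\end{align*}
The best bounds on distance and super-optimality that follow from \eqref{eq:guarantee} are thus
\[
\Dist(x_t,X^*)\le\omega(r_{f,t},r_{g,t}),\qquad f^*-f(x_t)\le\Delta(r_{g,t}).
\]

Giang-Tran, Ho-Nguyen, K{\i}l{\i}n\c{c}-Karzan and Shen \cite{GHKS} related these questions to the Lagrange dual
\begin{equation}\label{eq:dual}
d^*:=\sup_{\lambda\ge0}q(\lambda),\qquad q(\lambda):=\inf_{x\in X}\{f(x)+\lambda(g(x)-g^*)\}.
\end{equation}
By their Theorem~1, \emph{strong duality}, meaning $d^*=f^*$, holds if and only if every sequence satisfying \eqref{eq:guarantee} has $f(x_t)\to f^*$. To obtain $\Dist(x_t,X^*)\to0$ they assume that $X^*$ is compact, and the resulting bound is defined only implicitly. They close by asking for the exact form of such a bound on important problems, and for the effect of dual solvability on approximating sequences.

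\paragraph{Contributions.}
We address both questions for \emph{planar} problems. These are the problems that can be described, with auxiliary variables, by linear constraints and two-dimensional closed convex sets (Definition~\ref{def:built}). They include all models assembled from univariate closed convex functions by the usual rules of convex calculus. The solution set may be unbounded.

Our main result, Theorem~\ref{thm:exact}, determines $\omega$ and $\Delta$ near zero for every planar problem, up to constant factors that depend on the problem. Each is a finite expression formed from $\delta_f$ and $\delta_g$ by minima, maxima and univariate functions that describe the curvature of the building blocks. A greedy form of facial reduction evaluates the expression. For data of power type we obtain (Corollary~\ref{cor:power})
\[
\omega(\delta_f,\delta_g)\asymp\min_{1\le j\le r}\bigl(\delta_f^{\mu_j}+\delta_g^{\nu_j}\bigr),\qquad
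\Delta(\delta_g)\asymp\delta_g^{\theta},
\]
where some terms may be absent and each exponent is the reciprocal of a product of curvature orders. Corollary~\ref{cor:dual} characterizes dual solvability for planar problems. If the dual is not solvable and the data are of power type, it also gives the exact order of $f^*-q(\lambda)$ and of both objective errors along the regularization path.

For building blocks of higher dimension we prove a qualitative result. Theorem~\ref{thm:blocks} shows that \eqref{eq:guarantee} forces $\Dist(x_t,X^*)\to0$ in all problems built from a family of sets if and only if each set passes a test involving only its own affine sections.

\paragraph{Related work.}
Two-sided bounds on $f(x_t)-f^*$ are usually derived from an assumed H\"olderian error bound for $g$ \cite{Jiang,Bot}. Without an assumption of this kind, zero-respecting first-order methods have no uniform two-sided rate \cite{Zhang}. Song, Shi and Jiang \cite{Song} bound the errors of regularized solutions under such an error bound. Their exponents are sharp in the worst case, and they note that the bounds may be loose on other instances. Example~\ref{ex:min} below shows that the error bound of $g$ does not determine the true exponents. Dual solvability is equivalent to exact regularization \cite{FT}. The absence of a duality gap for separable convex programs is known \cite{Tseng}, so our contribution to duality is quantitative.

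Hoffman's global error bound for linear systems \cite{Hoffman} was extended to convex quadratic systems by Luo and Luo \cite{LuoLuo} under Slater's condition, and by Wang and Pang \cite{WangPang}, with an exponent $2^{-k}$, without it. The closest instance-wise result that we know is due to Bartelt and Li \cite{BarteltLi}, who showed that elliptic quadratic systems have an exact order of the form $2^{-k}$. Facial reduction \cite{BW} was first linked to error bounds by Sturm \cite{Sturm}. Lindstrom, Louren\c{c}o and Pong \cite{LLP1,LLP2} compose residual functions along a chain of faces to get conic error bounds on bounded sets, and give criteria for their optimality. Residual functions also yield local bounds for convex inequality systems \cite{Residual}. Our upper bound uses this idea of composition, with constants that are uniform over the whole space. The main new step is to order the reductions by their cost, in the manner of Dijkstra's algorithm \cite{Dijkstra}, and to construct approximate solutions that attain the resulting bound.

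\paragraph{Notation and basic assumption.}
We write $[m]:=\{1,\dots,m\}$ and $[a]_+:=\max\{a,0\}$. Distances and the norm $\|\cdot\|$ are Euclidean. For a convex set $C$, its relative interior is $\ri C$ and its normal cone at $w$ is $N_C(w)$. For non-negative functions, $a\asymp b$ means that $\kappa^{-1}b\le a\le\kappa b$ for a constant $\kappa$ whenever the arguments are small enough, or large enough in the case of $\lambda$. As in \cite{GHKS}, we consider only solvable problems.

\begin{assumption}\label{ass:basic}
The set $X$ is closed and convex, $f$ and $g$ are convex and finite on $X$, and $X^*$ is non-empty and closed.
\end{assumption}

\begin{definition}\label{def:built}
Problem \eqref{eq:bilevel} is \emph{built from} closed convex sets $C_1,\dots,C_m$ if there are a polyhedron $P$ and affine maps $A_j$ such that the projection of
\begin{equation}\label{eq:Z}
Z:=\{z=(x,\alpha,\beta,y)\in P:\ A_jz\in C_j\text{ for all }j\in[m]\}
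\end{equation}
onto the coordinates $(x,\alpha,\beta)$ equals $\{(x,\alpha,\beta):x\in X,\ f(x)\le\alpha,\ g(x)\le\beta\}$. The problem is \emph{planar} if it is built from subsets of $\R^2$.
\end{definition}

To see the scope of this definition, start from functions $\phi(\ip ax+b)$ with $\phi$ univariate, closed, proper and convex. Form sums, maxima, and compositions with non-decreasing functions $\phi$ of the same kind. If $f$, $g$ and finitely many constraints defining $X$ arise in this way, then one epigraph variable per operation shows that the problem is planar. This covers polyhedral and convex quadratic functions, $\ell_p$-balls, logistic and Huber losses, entropy, and input-convex neural networks. It covers log-sum-exp as well, since $\log\sum_ie^{x_i}\le t$ is the constraint $\sum_ie^{x_i-t}\le1$.

Given \eqref{eq:Z}, we put $u_f(z):=\alpha-f^*$, $u_g(z):=\beta-g^*$, and
\[
Z_\delta:=\{z\in Z:u_f(z)\le\delta_f,\ u_g(z)\le\delta_g\},\qquad S:=Z_{(0,0)}.
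\]
The set $S$ is closed and convex, it projects onto $X^*$, and $\alpha=f^*$ on $S$.

\section{Convergence to an unbounded solution set}\label{sec:convergence}

Some restriction on the building blocks is necessary. The following simplification of \cite[Example~1]{GHKS} uses a single three-dimensional block.

\begin{example}\label{ex:bad}
Let $X=[1,\infty)\times[0,1]$, $g(x)=x_2^2/x_1$ and $f(x)=-x_2$. Then $X^*=[1,\infty)\times\{0\}$ and $f^*=g^*=0$. The points $(t,1)$ with $t\to\infty$ show that $\omega(\delta)=\Delta(\delta_g)=1$ whenever $\delta_g>0$.
\end{example}

The next condition concerns one closed convex set $C$. In the terminology of \cite{BB}, it says that $C$ forms a regular pair with every affine subspace that meets it.

\begin{condition}\label{cond:sections}
If $L$ is an affine subspace with $C\cap L\ne\emptyset$, and $\{w_t\}_{t\ge1}\subset C$ satisfies $\Dist(w_t,L)\to0$, then $\Dist(w_t,C\cap L)\to0$.
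\end{condition}

\begin{proposition}\label{prop:planar}
Polyhedra, compact convex sets and closed convex subsets of $\R^2$ satisfy Condition~\ref{cond:sections}.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:planar}]
The first case follows from Hoffman's bound, and the second by taking convergent subsequences. For $C\subset\R^2$, only lines $L$ need an argument. Suppose that $\Dist(w_t,C\cap L)\ge2\eta>0$ along a subsequence. Along a further subsequence, the projections of $w_t$ onto $L$ lie at least $\eta$ beyond an endpoint $e$ of the interval $C\cap L$, all on the same side. Shrinking $w_t$ towards $e$ gives points of $C$ that converge to the point of $L$ lying $\eta$ beyond $e$. This contradicts the closedness of $C$.
\end{proof}

The condition can be checked one block at a time, and it cannot be weakened.

\begin{theorem}\label{thm:blocks}
For a family $\mathcal C$ of non-empty closed convex sets of any finite dimensions, the following are equivalent:
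\begin{enumerate}[(a)]
\item Every member of $\mathcal C$ satisfies Condition~\ref{cond:sections}.
\item In every problem that satisfies Assumption~\ref{ass:basic} and is built from members of $\mathcal C$, each sequence satisfying \eqref{eq:guarantee} has $\Dist(x_t,X^*)\to0$.
\end{enumerate}
When these hold, all such sequences also have $f(x_t)\to f^*$, and all such problems have strong duality.
\end{theorem}

Both of our theorems reduce to strictly feasible systems, for which we need a global linear estimate. For convex quadratic systems, such an estimate is due to Luo and Luo \cite{LuoLuo}. Our proof combines the good asymptotic behavior studied by Auslender and Crouzeix \cite{AC} with a standard bounded-multiplier argument (see, e.g., \cite{KlatteLi}).

\begin{lemma}\label{lem:linear}
Let $T=\{z\in P:A_jz\in C_j,\ j\in[m]\}$, where $P$ is a polyhedron, the $A_j$ are affine, and the $C_j$ satisfy Condition~\ref{cond:sections}. Suppose that some $z^0\in P$ has $A_jz^0\in\intr C_j$ for all $j$. Then there is a constant $K$ such that
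\[
\Dist(z,T)\le K\Bigl(\Dist(z,P)+\sum_{j\in[m]}\Dist(A_jz,C_j)\Bigr)\qquad\text{for all }z.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
After translations, $z^0=0$, the $A_j$ are linear, and $0\in\intr C_j$. We first show that each $C=C_j$ has the following property:
\begin{equation}\label{eq:sign}
w_t\in C,\quad e_t\in N_C(w_t),\quad e_t\to e\ne0\quad\Longrightarrow\quad\ip e{w_t}>0\text{ for large }t.
\end{equation}
Choose $\eta>0$ such that $H:=\{w:\ip ew=\eta\}$ meets $C$. By Condition~\ref{cond:sections}, there is $\varepsilon>0$ such that points of $C$ within distance $\varepsilon$ of $H$ are within distance $1$ of $C\cap H$. Let $w_t'$ be the projection of $w_t$ onto $C\cap H$. Every point of the segment $[w_t',w_t]$ has the same projection, so scaling along this segment gives
\[
\|w_t'-w_t\|\le\max\{1,\Dist(w_t,H)/\varepsilon\}.
\]
If $\ip e{w_t}\le0$, then $b_t:=\ip e{w_t'-w_t}\ge\eta$. Hence $\|w_t'-w_t\|\le K_1b_t$, with $K_1$ independent of $t$, and
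\[
0\ge\ip{e_t}{w_t'-w_t}\ge b_t\bigl(1-K_1\|e_t-e\|\bigr).
\]
This is impossible for large $t$, which proves \eqref{eq:sign}.

Next, we claim that there is a constant $K$ such that
\begin{equation}\label{eq:multipliers}
\sum_{j=0}^m\|e_j\|\le K\Bigl\|e_0+\sum_{j=1}^mA_j^\top e_j\Bigr\|
\end{equation}
whenever $\bar z\in T$, $e_0\in N_P(\bar z)$ and $e_j\in N_{C_j}(A_j\bar z)$. Otherwise, after normalizing and taking a subsequence, we find points $\bar z_t\in T$ with normals $e_{j,t}\to e_j$ such that $\sum_{j=0}^m\|e_j\|=1$ and $e_0+\sum_{j\ge1}A_j^\top e_j=0$. In particular, $e_j\ne0$ for some $j\ge1$. A polyhedron has finitely many normal cones, so we may assume that $N_P(\bar z_t)$ is constant. It then contains $e_0$, and $\ip{e_0}{\bar z_t}\ge0$ because $0\in P$. For large $t$, \eqref{eq:sign} gives the contradiction
\[
0=\ip{e_0}{\bar z_t}+\sum_{j=1}^m\ip{e_j}{A_j\bar z_t}>0.
\]

Finally, let $z\notin T$ have projection $\bar z$ onto $T$. The existence of $z^0$ allows us to apply the normal cone calculus \cite[Theorems 23.8 and 23.9]{Rockafellar}. Thus the unit vector along $z-\bar z$ equals $e_0+\sum_{j\ge1}A_j^\top e_j$ for normals as above, and
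\[
\|z-\bar z\|=\ip{e_0}{z-\bar z}+\sum_{j=1}^m\ip{e_j}{A_jz-A_j\bar z}
\le\|e_0\|\Dist(z,P)+\sum_{j=1}^m\|e_j\|\Dist(A_jz,C_j).
\]
The result follows from \eqref{eq:multipliers}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blocks}]
Assume (b), and let $L=\{x:Ax=b\}$ meet $C\in\mathcal C$. The problem with $X=C$, $f=0$ and $g(x)=\|Ax-b\|_1$ is built from $C$ and has $X^*=C\cap L$. Applying (b) to it gives Condition~\ref{cond:sections}.

Assume (a), and let $\{x_t\}$ satisfy \eqref{eq:guarantee}. Lift $(x_t,f(x_t),g(x_t))$ to a point $z_t\in Z$. Regard each linear inequality defining $S$ as one more block, namely a half-line. Then $S=\{z:A_jz\in C_j\text{ for all }j\}$, every $C_j$ satisfies Condition~\ref{cond:sections}, and $\Dist(A_jz_t,C_j)\to0$. We will show that $\Dist(z_t,S)\to0$. This gives $\Dist(x_t,X^*)\to0$ and $f(x_t)\to f^*$, and hence strong duality by \cite[Theorem~1]{GHKS}.

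Let $L\supset S$ be an affine subspace of least dimension with $\Dist(z_t,L)\to0$. After projecting, we may assume that $z_t\in L$. Minimality has the following consequence:
\begin{equation}\label{eq:minimal}
\text{an affine function on $L$ that vanishes on $S$ and tends to $0$ along $\{z_t\}$ is zero.}
\end{equation}
Put $L_j:=A_j(L)$ and $D_j:=C_j\cap L_j$. Condition~\ref{cond:sections}, applied to the projections of $A_jz_t$ onto $C_j$, gives $\Dist(A_jz_t,D_j)\to0$. By \eqref{eq:minimal}, no non-zero affine function on $L_j$ vanishes on $D_j$. So $D_j$ has non-empty interior in $L_j$.

Suppose that no $z\in L$ has $A_jz\in\ri D_j$ for all $j$. Separate the affine set $\{(A_jz)_j:z\in L\}$ from $\prod_jD_j$ inside $\prod_jL_j$. This gives affine functions $\ell_j$ on $L_j$, not all constant, with
\[
\sum_j\ell_j(w_j)\ge\sum_j\ell_j(A_jz)\qquad\text{for all }w_j\in D_j,\ z\in L.
\]
Fix $\bar z\in S$ and add constants so that $\ell_j(A_j\bar z)=0$ for each $j$. The right-hand side is bounded above on $L$, so it is identically zero. Varying one $w_j$ at a time from $A_j\bar z$ shows that $\ell_j\ge0$ on $D_j$. Therefore every $\ell_j\circ A_j$ vanishes on $S$. The sequences $\ell_j(A_jz_t)$ sum to zero and have non-negative lower limits, so each tends to zero. By \eqref{eq:minimal} all $\ell_j$ are zero, which is a contradiction.

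The sets $D_j\subset L_j$ inherit Condition~\ref{cond:sections}. Lemma~\ref{lem:linear}, applied to the maps $A_j:L\to L_j$, now gives $\Dist(z_t,S)\le K\sum_j\Dist(A_jz_t,D_j)\to0$.
\end{proof}

\section{Exact bounds on distance and super-optimality}\label{sec:exact}

For planar problems, Section~\ref{sec:convergence} shows that $\omega$ and $\Delta$ tend to zero. We now find their exact order. We treat both together by writing
\[
\omega(\delta)=\sup_{Z_\delta}h_\omega,\quad\Delta(\delta_g)=\sup_{Z_\delta}h_\Delta,
\qquad h_\omega(z):=\Dist(x,X^*),\quad h_\Delta(z):=[f^*-\alpha]_+.
\]
The identity for $\Delta$ holds for every $\delta_f\ge0$. Our first step is to isolate the constraints whose curvature matters at the solution set.

\begin{definition}\label{def:normal}
A \emph{profile} is a continuous, concave, non-decreasing function $\rho:\R_+\to\R_+$ with $\rho(0)=0$ and $\rho(s)/s\to\infty$ as $s\downarrow0$. A \emph{normal form} of a planar problem consists of
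\begin{itemize}
\item a point $z^0\in S$ and a set $R=\{z\in Q:B_lz\in D_l,\ l\in[m']\}$, where $Q$ is a polyhedron, the $B_l$ are affine, and the $D_l\subset\R^2$ are closed and convex with $B_lz^0\in\intr D_l$;
\item finitely many triples $(u_i,v_i,\rho_i)$, $i\in I$, where $\rho_i$ is a profile and $u_i,v_i$ are affine functions with $v_i\ge0$ on $Q$ and $v_i=0$ on $S$.
\end{itemize}
We require that the set
\[
Z':=\{z\in R:u_i(z)\le\rho_i(v_i(z))\text{ for all }i\in I\}
\]
contains $Z$ and coincides with $Z$ near every point of $S$.
\end{definition}

For instance, if $x_1=y_1=0$ on $S$, then the constraint $x_1^2\le y_1$ contributes the inequality $y_1\ge0$ to $Q$, together with the two triples $(\pm x_1,y_1,\sqrt{\cdot}\,)$.

We use $f$ and $g$ as two further indices. For $J\subset I\cup\{f,g\}$, let
\[
R(J):=\{z\in R:u_i(z)\le0\text{ for all }i\in J\}\supset S,
\]
and define the polyhedron $Q(J)$ from $Q$ in the same way. Suppose that approximate solutions lie within $O(s)$ of $R(J)$ and that $v_i$ vanishes on $R(J)$. Then they violate $u_i\le0$ by only $O(\rho_i(s))$, so $i$ can be added to $J$ at that price. A chain records a sequence of such steps.

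\begin{definition}\label{def:chain}
An index $i\notin J$ is \emph{available} at $J$ if $i\in\{f,g\}$, or if $i\in I$ and $v_i=0$ on $R(J)$. A \emph{chain} is a sequence $\sigma=(i_1,\dots,i_N)$, possibly empty, in which each $i_k$ is available at $\{i_1,\dots,i_{k-1}\}$. Put $R_k:=R(\{i_1,\dots,i_k\})$. For $i\in I$, let $a(i)$ be the least $k\ge0$ with $v_i=0$ on $R_k$, if there is one. Define prices $\tau_i$ and scales $s_k$ recursively by
\[
\tau_f:=\delta_f,\quad\tau_g:=\delta_g,\quad\tau_i:=\rho_i(s_{a(i)}),\qquad
s_0:=0,\quad s_k:=\max\{s_{k-1},\tau_{i_k}\}.
\]
The \emph{cost} of $\sigma$ is $c_\sigma(\delta):=s_N$. The chain \emph{certifies} $h$ if $h=0$ on $R_N$. The \emph{greedy rule} starts from the empty chain and appends an available index of least price, with ties broken arbitrarily, until the chain certifies $h$.
\end{definition}

There are finitely many chains, and they do not depend on $\delta$. Each $c_\sigma$ is continuous, with $c_\sigma(0)=0$. We can now state our main result.

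\begin{theorem}\label{thm:exact}
Every planar problem satisfying Assumption~\ref{ass:basic} has a normal form. Fix any normal form, and let $h\in\{h_\omega,h_\Delta\}$. For every $\delta\ge0$, the greedy rule ends with a chain $\sigma(\delta)$ that certifies $h$. Moreover, there are $\kappa\ge1$, $\delta_0>0$ and a bounded set $W$ such that, for all $\delta\in[0,\delta_0]^2$,
\[
\kappa^{-1}c_{\sigma(\delta)}(\delta)\ \le\ \sup_{Z_\delta\cap W}h\ \le\ \sup_{Z_\delta}h\ \le\ \kappa\min_{\sigma\text{ certifies }h}c_\sigma(\delta).
\]
In particular,
\[
\omega(\delta)\asymp\min_{\sigma\text{ certifies }h_\omega}c_\sigma(\delta),\qquad
\Delta(\delta_g)\asymp\min_{\sigma\text{ certifies }h_\Delta}c_\sigma(0,\delta_g).
\]
\end{theorem}

The set $W$ shows that, in contrast to Example~\ref{ex:bad}, escaping to infinity can increase the error by at most a constant factor. The normal form comes from the following lemma.

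\begin{lemma}\label{lem:normal}
Let $C\subset\R^2$ be closed and convex, let $p\in C$, and let $F$ be the face of $C$ with $p\in\ri F$. There is a set $C'\supset C$ that coincides with $C$ near every point of $F$ and is a finite intersection of
\begin{enumerate}[(i)]
\item closed half-planes,
\item closed convex sets with $p$ in their interior, and
\item sets $\{v\ge0,\ u\le\rho(v)\}$, where $u,v$ are affine, $v(p)=0$, and $\rho$ is a profile.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:normal}]
If $\intr C=\emptyset$, then $C$ is a polyhedron. If $p\in\intr C$, then $C$ is of type (ii). In both cases we take $C'=C$. In the remaining cases, $C$ has interior points and $\dim F\le1$.

Suppose that $F=\{p\}$. Choose affine coordinates $(r,t)$ with $p=(0,0)$ and $(0,1)\in\intr C$. Then $\phi(r):=\inf\{t:(r,t)\in C\}$ is convex and finite near $0$, with $\phi(0)=0$. Its epigraph contains $C$ and coincides with $C$ near $p$. Put
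\[
u:=r,\qquad v:=t-\phi'_+(0)r,\qquad\psi(u):=\phi(u)-\phi'_+(0)u\quad(u\ge0).
\]
Then $v\ge0$ on $C$, and $\psi$ is convex and non-negative with $\psi(u)=o(u)$. If $\psi$ vanishes near $0$, take the half-plane $\{v\ge0\}$. Otherwise $\psi$ is strictly increasing near $0$. Its inverse, continued by a tangent line beyond a small positive argument, is a profile $\rho$, and we take $\{v\ge0,\ u\le\rho(v)\}$. In either case, the chosen set contains $C$ and agrees with it near $p$ within $\{r\ge0\}$. We repeat the construction with $-r$ in place of $r$ and intersect the two sets.

Suppose now that $\dim F=1$. Choose an affine function $v$ with $C\subset\{v\ge0\}$ and $F=C\cap\{v=0\}$. Near each point of $\ri F$, the set $C$ coincides with $\{v\ge0\}$. If $e$ is an endpoint of $F$, complete $v$ to affine coordinates $(u,v)$ with $e=(0,0)$ and $u(p)<0$. Put $b(s):=\sup\{u:(u,s)\in C\}$. Since $(1,0)$ is not a recession direction, the concave function $b$ is finite on some interval $[0,\bar s]$ with $\bar s>0$, and $b(0)=0$.

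The function $b$ is continuous at $0$. Indeed, concavity gives $\liminf_{s\downarrow0}b(s)\ge0$. If $b(s)\ge\eta>0$ for arbitrarily small $s$, then shrinking the points $(b(s),s)$ towards $e$ would give $(\eta,0)\in C$, which is false. Also, the segment from $p$ to an interior point shows that the slices of $C$ at small heights contain points with $u\le u(p)/2$. Hence $C$ coincides with $\{v\ge0,\ u\le b(v)\}$ near $e$.

If $b'_+(0)=+\infty$, continue $b$ by a tangent line of positive slope beyond a small positive argument. This gives a profile and a set of type (iii). If $b'_+(0)$ is finite, continue $b$ by tangent lines both to the left of $0$ and beyond a small positive argument. Then $\{u\le b(v)\}$ is of type (ii), because $u(p)<0$. By concavity, the new set contains $C$ in both cases. We let $C'$ be the intersection of $\{v\ge0\}$ with the sets obtained from the endpoints of $F$.
\end{proof}

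\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\emph{Step 1: a normal form exists.}
Take $z^0\in\ri S$, and apply Lemma~\ref{lem:normal} to each $C_j$ at $p=A_jz^0$, with corresponding face $F_j$. Since $A_jz^0\in\ri A_j(S)$, we have $A_j(S)\subset F_j$ \cite[Theorem 18.1]{Rockafellar}. So $Z':=\{z\in P:A_jz\in C_j',\ j\in[m]\}$ contains $Z$ and coincides with it near every point of $S$. Pull all the pieces back by the maps $A_j$. Let $Q$ consist of $P$, the half-planes and the inequalities $v\ge0$. Let the sets of type (ii) be the $D_l$, and let those of type (iii) provide the triples. Each $v_i$ is non-negative on $S$ and vanishes at $z^0\in\ri S$, so it vanishes on $S$.

From now on the normal form is arbitrary. Note that $u_i\le0$ on $S$ for all $i\in I\cup\{f,g\}$.

\emph{Step 2: the greedy rule ends with a certifying chain.}
The set $S$ is non-empty, closed and relatively open in the convex set $\{z\in Z':u_f(z)\le0,\ u_g(z)\le0\}$. By connectedness,
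\begin{equation}\label{eq:S}
S=\{z\in Z':u_f(z)\le0,\ u_g(z)\le0\}.
\end{equation}
Suppose that no index is available at $J$. Then $f,g\in J$. Take $\bar z\in\ri R(J)$. For $i\in I\setminus J$, the function $v_i$ is non-negative and not identically zero on $R(J)$, so $v_i(\bar z)>0$. For small $\eta>0$, the point $z:=(1-\eta)z^0+\eta\bar z\in R(J)$ satisfies
\[
u_i(z)\le\eta u_i(\bar z)\le\rho_i(\eta v_i(\bar z))=\rho_i(v_i(z))\qquad(i\in I\setminus J),
\]
because $\rho_i(s)/s\to\infty$. Thus $z\in S$ by \eqref{eq:S}. Since every $v_i$ vanishes on $S$, the set $I\setminus J$ must be empty. Then \eqref{eq:S} gives $R(J)=S$, on which $h=0$. So the rule cannot run out of indices before it certifies $h$.

\emph{Step 3: the upper bound.}
We have $z^0\in Q(J)$ for every $J$. Proposition~\ref{prop:planar}, Lemma~\ref{lem:linear} and Hoffman's bound for $Q(J)$ therefore give a constant $K$ with
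\begin{equation}\label{eq:RJ}
\Dist(z,R(J))\le K\sum_{i\in J}[u_i(z)]_+\qquad\text{for all }z\in R\text{ and all }J.
\end{equation}
Fix a chain that certifies $h$. We show by induction on $k$ that there are constants $K_k$, independent of $\delta$, such that
\[
\Dist(z,R_k)\le K_ks_k\qquad\text{for all }z\in Z_\delta.
\]
For $k=0$ this holds because $Z\subset R$. Let $k\ge1$ and $i\in\{i_1,\dots,i_k\}$. If $i\in\{f,g\}$, then $u_i(z)\le\tau_i\le s_k$. If $i\in I$, then $a(i)<k$ and $v_i$ vanishes on $R_{a(i)}$. The induction hypothesis gives $v_i(z)\le K's_{a(i)}$ for a constant $K'\ge1$. By concavity of $\rho_i$,
\[
u_i(z)\le\rho_i(K's_{a(i)})\le K'\tau_i\le K's_k.
\]
Now \eqref{eq:RJ} completes the induction. Since $h$ is $1$-Lipschitz and vanishes on $R_N$, we obtain $h\le K_Nc_\sigma(\delta)$ on $Z_\delta$.

\emph{Step 4: the lower bound.}
There are finitely many chains. It therefore suffices to fix one chain $\sigma=(i_1,\dots,i_N)$ and treat those $\delta$ for which the greedy rule produces it, with constants depending only on $\sigma$. If $N=0$, the cost is zero and the point $z^0$ suffices. Otherwise, the rule did not stop earlier, so some $\bar z\in R_{N-1}$ has $h(\bar z)>0$.

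There are a point $w\in S$ and an affine function $\ell\le h$ with $\ell(w)=0<\ell(\bar z)$. For $h_\Delta$, take $\ell(z)=f^*-\alpha$ and $w=z^0$. For $h_\omega$, let $\bar x$ be the $x$-part of $\bar z$, and let $x^*$ be its projection onto $X^*$. Then take $\ell(z)=\ip{\bar x-x^*}{x-x^*}/\|\bar x-x^*\|$, and let $w\in S$ be a lift of $x^*$.

For each $k\in[N]$ we have $\bar z\in R_{k-1}$, so we can choose $z_k\in\ri R_{k-1}$ with $\ell(z_k)>0$. If $v_i$ does not vanish identically on $R_{k-1}$, then $v_i(z_k)>0$. Let $\varepsilon\in(0,1]$ be a lower bound on all these positive numbers. Let $M\ge1$ be an upper bound on $u_i(z_k)$ over $i\in I\cup\{f,g\}$ and $k\in[N]$. Set $\gamma:=\varepsilon/(4M)\le1/4$, so that
\begin{equation}\label{eq:tail}
M\sum_{k>a}\gamma^k\le\frac{\varepsilon\gamma^a}{3}\qquad\text{for all integers }a\ge0.
\end{equation}
None of these choices depends on $\delta$. Our approximate solution makes one move at each scale:
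\[
\hat z:=w+\sum_{k=1}^N\gamma^ks_k(z_k-w).
\]
Since $s_N\to0$ as $\delta\to0$, we can choose $\delta_0$ so that, for $\delta\in[0,\delta_0]^2$, we have $s_N\le1$, the point $\hat z$ lies in a fixed bounded neighborhood of $w$ where $Z$ and $Z'$ coincide, and
\begin{equation}\label{eq:steep}
s\le\gamma^N\rho_i(s)\qquad\text{for all }i\in I\text{ and }s\in[0,s_N].
\end{equation}

We claim that $\hat z\in Z_\delta$. The point $\hat z$ is a convex combination of $w,z_1,\dots,z_N$, so it lies in $R$. For an index $i$, let
\[
U_i:=\{k\in[N]:i\notin\{i_1,\dots,i_{k-1}\}\}.
\]
We have $u_i(w)\le0$, and $u_i(z_k)\le0$ for $k\notin U_i$. Hence
\begin{equation}\label{eq:u}
u_i(\hat z)\le M\sum_{k\in U_i}\gamma^ks_k.
\end{equation}

Let $i\in\{f,g\}$ and $k\in U_i$. Then $i$ was available at steps $1,\dots,k$, so the greedy choice gives $s_k\le\delta_i$. By \eqref{eq:u} and \eqref{eq:tail} with $a=0$, we get $u_i(\hat z)\le\delta_i$.

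Now let $i\in I$. Put $a:=a(i)$ if this is defined, and $a:=N$ otherwise. Then
\begin{equation}\label{eq:v}
v_i(\hat z)\ge\varepsilon\gamma^as_a.
\end{equation}
For $a=0$ this holds because $s_0=0$. For $a\ge1$ it follows from $v_i(z_a)\ge\varepsilon$ and $v_i\ge0$ on $R$. We split the sum in \eqref{eq:u} at $a$. If $k\le a$, then $s_k\le s_a$. If $k>a$ and $k\in U_i$, then $i$ was available at price $\rho_i(s_a)$ at steps $a+1,\dots,k$. The greedy choice and \eqref{eq:steep} then give
\[
s_k\le\max\{s_a,\rho_i(s_a)\}=\rho_i(s_a).
\]
Using \eqref{eq:tail}, \eqref{eq:steep}, concavity of $\rho_i$ and \eqref{eq:v} in turn, we obtain
\[
u_i(\hat z)\le\frac\varepsilon3s_a+\frac{\varepsilon\gamma^a}{3}\rho_i(s_a)
\le\varepsilon\gamma^a\rho_i(s_a)
\le\rho_i(\varepsilon\gamma^as_a)
\le\rho_i(v_i(\hat z)).
\]
So $\hat z$ lies in $Z'$, hence in $Z$, and the claim follows. Finally,
\[
h(\hat z)\ge\ell(\hat z)=\sum_{k=1}^N\gamma^ks_k\ell(z_k)\ge\gamma^N\ell(z_N)\,c_\sigma(\delta).
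\]
We take $W$ to consist of $z^0$ and the finitely many neighborhoods used above.
\end{proof}

The order of the reductions matters, and the best order depends on the relative size of the two errors.

\begin{example}\label{ex:min}
Let $X=\{x\in\R^3:e^{x_2}\le x_3\}$, $g(x)=x_1^2+x_2^6$ and $f(x)=x_2^2-x_1$. The solution set is the ray $\{(0,0,t):t\ge1\}$. Introduce $y_1\ge x_1^2$, $y_2\ge x_2^6$ and $y_3\ge x_2^2$, with $\beta\ge y_1+y_2$ and $\alpha\ge y_3-x_1$. The exponential constraint is strict on $\ri S$, so it becomes part of $R$.

The index $g$ forces $y_1=y_2=0$. After that, $x_1=0$ can be imposed at price $\delta_g^{1/2}$, and $x_2=0$ at price $\delta_g^{1/6}$. Alternatively, $x_1\le0$ and the index $f$ force $y_3=0$, after which $x_2=0$ costs $\max\{\delta_f,\delta_g^{1/2}\}^{1/2}$. Therefore
\[
\omega(\delta)\asymp\min\bigl\{\delta_g^{1/6},\ \delta_f^{1/2}+\delta_g^{1/4}\bigr\},\qquad\Delta(\delta_g)\asymp\delta_g^{1/2}.
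\]
The best error bound for $g$ alone has exponent $1/6$, and it overestimates both $\Delta(\delta_g)$ and $\omega(\delta_g,\delta_g)$.
\end{example}

The theorem also gives exact bounds that are not powers.

\begin{example}\label{ex:entropy}
Consider the maximum entropy solution of a linear program, such as a discrete optimal transport problem. Let $X=\{x\ge0:Ax=b\}$ be bounded and contain a positive vector. Let $f(x)=\sum_jx_j\log x_j$, and let $g$ be linear, with $X_g$ neither a point nor all of $X$. The unique solution $x^*$ lies in $\ri X_g$ and has some zero coordinates. Introduce $y_j\ge x_j\log x_j$ and $\alpha\ge\sum_jy_j$.

Each $j$ with $x_j^*=0$ gives a triple with $u=-y_j$, $v=x_j$ and $\rho(s)=s\log(1/s)$ near $0$. These triples become available after the index $g$, and a chain certifies $h_\Delta$ exactly when it contains all of them. Each other $j$ gives two triples with $u=\pm(x_j-x_j^*)$ and $\rho(s)\asymp\sqrt s$, where $v$ is the height of $y_j$ above the tangent at $x_j^*$. These become available exactly when $f$, $g$ and all triples of the first kind have been used. At that stage $R(J)$ still projects onto $X_g$, so triples of the second kind are needed to certify $h_\omega$. Hence
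\[
\Delta(\delta_g)\asymp\delta_g\log(1/\delta_g),\qquad
\omega(\delta)\asymp\sqrt{\delta_f+\delta_g\log(1/\delta_g)}.
\]
\end{example}

\section{Power laws and dual solvability}\label{sec:power}

For many common models, the profiles behave like powers.

\begin{condition}[power type]\label{cond:power}
The problem is planar and has a normal form with $\rho_i(s)\asymp s^{1/p_i}$, where $p_i>1$, for every $i\in I$.
\end{condition}

Suppose that a block is the epigraph of a function $\phi$ with open domain. By the proof of Lemma~\ref{lem:normal}, each of its profiles is, near zero, the inverse of a one-sided Taylor remainder
\[
u\mapsto\phi(t\pm u)-\phi(t)-\phi'(t;\pm u).
\]
So Condition~\ref{cond:power} holds when all blocks are of this kind and each remainder either vanishes near zero or has the order of a power. This includes real-analytic functions, as well as $|t|^p$ and $[t]_+^p$ for $p\ge1$. All $p_i$ equal $2$ for the square, the exponential, $-\log$, and the logistic, Huber and squared hinge losses.

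\begin{corollary}\label{cor:power}
Suppose that Assumption~\ref{ass:basic} and Condition~\ref{cond:power} hold. Let
\[
\Theta:=\Bigl\{\prod_{i\in J}p_i^{-1}:J\subset I\Bigr\}\cup\{\infty\},
\]
where $s^\infty:=0$. There are finitely many pairs $(\mu_j,\nu_j)\in\Theta^2$ and an exponent $\theta\in\Theta$ such that
\[
\omega(\delta)\asymp\min_j\bigl(\delta_f^{\mu_j}+\delta_g^{\nu_j}\bigr),\qquad\Delta(\delta_g)\asymp\delta_g^\theta.
\]
In particular, if all $p_i=2$, then every finite exponent has the form $2^{-k}$ for an integer $k\ge0$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
We have $\max\{s,t\}\asymp s+t$ and $(s+t)^{1/p}\asymp s^{1/p}+t^{1/p}$. Induction along a chain therefore gives $s_k\asymp\delta_f^\mu+\delta_g^\nu$, where each exponent is $\infty$ or a product of the $p_i^{-1}$ over a subset of $I\cap\{i_1,\dots,i_k\}$. Theorem~\ref{thm:exact} now gives both formulas.
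\end{proof}

The minimum cannot be simplified in general. Given any finitely many pairs in $(0,1]^2$, take $f(x)=x_1$, $g(x)=x_2$ and
\[
X=\{x\in\R^3_+:x_3\le x_1^{\mu_j}+x_2^{\nu_j}\text{ for all }j\}.
\]
This problem is planar, with $X^*=\{0\}$ and $\omega(\delta)\asymp\min_j(\delta_f^{\mu_j}+\delta_g^{\nu_j})$.

We finally turn to the dual. The convex sets $R(J)$ and $Q(J)$ coincide near $z^0$. So an affine function that vanishes at $z^0$ is non-negative on one of them if and only if it is non-negative on the other. Applying this to $-v_i$ and to $u_f$ shows that, given a normal form, both availability and certification of $h_\Delta$ are decided by linear programs. Let $J_0$ be the set obtained from $\{f\}$ by adding available indices of $I$ for as long as possible. The order is immaterial, since an index remains available until it is used.

\begin{corollary}\label{cor:dual}
For a planar problem satisfying Assumption~\ref{ass:basic}, with any normal form, the following are equivalent:
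\begin{enumerate}[(a)]
\item The dual \eqref{eq:dual} is solvable.
\item $\Delta(s)=O(s)$ as $s\downarrow0$.
\item The linear program $\inf\{\alpha:z\in Q(J_0\cup\{g\})\}$ has value $f^*$.
\end{enumerate}
Suppose that these fail and that Condition~\ref{cond:power} holds. Then the exponent $\theta$ of Corollary~\ref{cor:power} lies in $(0,1)$, and
\[
f^*-q(\lambda)\asymp\lambda^{-\theta/(1-\theta)}.
\]
In that case, any minimizers $x_\lambda$ of $f+\lambda g$ over $X$ satisfy
\[
f^*-f(x_\lambda)\asymp\lambda^{-\theta/(1-\theta)},\qquad g(x_\lambda)-g^*\asymp\lambda^{-1/(1-\theta)}.
\]
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:dual}]
The function $\Delta$ is concave with $\Delta(0)=0$, and the definitions give
\begin{equation}\label{eq:conjugate}
f^*-q(\lambda)=\sup_{s\ge0}\{\Delta(s)-\lambda s\}.
\end{equation}
Strong duality holds by Theorem~\ref{thm:blocks}. So (a) says that, for some $\lambda$, we have $\Delta(s)\le\lambda s$ for all $s\ge0$. By concavity, this is equivalent to (b).

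Take $\delta=(0,s)$ with $s>0$. The chain that lists $J_0$ and then $g$ has cost $s$, and it certifies $h_\Delta$ exactly when (c) holds. Thus (c) implies (b) by Theorem~\ref{thm:exact}. If (c) fails, the greedy rule first takes all of $J_0$ at price zero. It then takes $g$, which is the only available index, and after that it must take some $i\in I$ at price $\rho_i(s)$. Hence $\Delta(s)\ge\kappa^{-1}\min_{i\in I}\rho_i(s)$ for small $s$, and (b) fails.

Now let Condition~\ref{cond:power} hold and let (b) fail, so that $\theta\in(0,1)$. We have $\Delta(s)\asymp s^\theta$, and concavity gives $\Delta(s)\le K(s^\theta+s)$ for all $s\ge0$. For $\lambda\ge2K$, the supremum in \eqref{eq:conjugate} is at most
\[
\sup_{s\ge0}\{Ks^\theta-\lambda s/2\}=O(\lambda^{-\theta/(1-\theta)}).
\]
Taking $s$ to be a small multiple of $\lambda^{-1/(1-\theta)}$ gives the matching lower bound.

Put $s_\lambda:=g(x_\lambda)-g^*$. The optimality of $x_\lambda$ gives
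\[
\Delta(s_\lambda)=f^*-f(x_\lambda)=f^*-q(\lambda)+\lambda s_\lambda.
\]
Thus $\lambda s_\lambda\le K(s_\lambda^\theta+s_\lambda)$, so $s_\lambda=O(\lambda^{-1/(1-\theta)})$. The inequality $\Delta(s_\lambda)\ge f^*-q(\lambda)$ gives the reverse bound on $s_\lambda$, and both estimates follow.
\end{proof}

When all $p_i=2$, as for convex quadratic, geometric and logistic models, either the dual is solvable or $f^*-q(\lambda)\asymp\lambda^{-1/(2^k-1)}$ for an integer $k\ge1$. No other rate occurs.

\section{Conclusion}\label{sec:conclusion}

For planar problems, Theorem~\ref{thm:exact} converts the guarantee \eqref{eq:guarantee} of any algorithm into bounds on distance and super-optimality. On each problem, no argument that uses only \eqref{eq:guarantee} can improve these bounds by more than a constant factor. The same formula decides dual solvability and, for data of power type, gives the exact rate of the dual function. Theorem~\ref{thm:blocks} identifies the building blocks, in any dimension, for which compactness of $X^*$ is never needed for convergence.

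The results have three limitations. First, we do not estimate the constants. Second, our construction of a normal form uses a point of $\ri S$, and certifying $h_\omega$ is a containment test between convex sets, so the formula is not an online stopping rule. Third, the epigraphs of the Euclidean norm in two or more variables and of $x_2^2/x_1$ violate Condition~\ref{cond:sections}. Exact global bounds for problems that use these blocks must therefore account for behavior at infinity, which we have not attempted.

\end{document}
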